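\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.25in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\geG}{\succeq^{\mathrm{G}}}
\newcommand{\geP}{\succeq^{\mathrm{P}}}
\newcommand{\VMD}{V^{\mathrm{MD}}}
\newcommand{\VBP}{V^{\mathrm{BP}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\begin{document}

\title{The Limits of Ranking Evidence by Garbling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whitmeyer and Zhang (2026) rank evidence structures by a garbling condition. When sender types have compatible rankings of actions, it holds exactly when one structure can induce every mediated outcome of the other. We show that this equivalence extends neither to payoffs nor to general preferences, and we find the cost of a repair for each failure. First, one structure can be weakly better for the sender in every problem with compatible rankings although the garbling condition fails. Adding types who can prove who they are restores the equivalence: if the dominated structure has \(r\) messages, then \(r\) such types suffice and \(r-O(\log r)\) may not. Second, for general preferences, garbling does not imply a weakly higher sequential-equilibrium payoff, even with three types and complete provability. Duplicating messages restores the implication: if the dominating structure has size \(s\), then \(2s+2\) copies suffice and \((2-o(1))s\) may not. In the worst case, both costs are exponential in the number of types.
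\end{abstract}

\section{Introduction}

Blackwell's theorem identifies three ways of comparing experiments: by garbling, by the outcomes they permit, and by the payoffs they deliver. \citet{wz2026}, henceforth WZ, prove an analogue for hard evidence that a sender submits to a mediator. When the sender's preferences do not depend on his type, the three comparisons of evidence structures coincide.

For type-dependent preferences, their results leave two questions open. WZ introduce a garbling condition, \eqref{eq:G}, and show that it characterizes the comparison of outcomes when no two types rank a pair of actions in opposite ways. On that domain it implies the comparison of payoffs. Is the converse true? They also show that \eqref{eq:G} suffices when all types' payoffs are affine in one function of the action, and they explain why off-path beliefs obstruct their argument for other preferences. Does \eqref{eq:G} suffice there nonetheless? We answer both questions in the negative and measure each failure by asymptotically matching bounds.

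Theorem~\ref{thm:payoff} concerns payoffs when rankings are compatible. With ten types, one structure can match the sender's payoff at every type, and the receiver's expected payoff, in every equilibrium of another structure, and yet fail \eqref{eq:G}. The difference between such structures becomes valuable once we add \emph{bystanders}: types who can prove who they are and hold no other evidence. If the dominated structure has \(r\) messages, payoff dominance with \(r\) bystanders is equivalent to \eqref{eq:G}. With \(r-O(\log r)\) bystanders it need not be.

We then allow types to disagree. Proposition~\ref{prop:plane} shows that WZ's result for one-dimensional preferences fails in dimension two. In the example, every type can already prove who he is. Giving one type a second way of doing so, which he never uses, raises the sender's value from his no-communication payoff to his Bayesian persuasion payoff.

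Theorem~\ref{thm:copies} determines how much of this redundancy can matter. Let \(s\) be the size of the dominating structure: the sum of the cardinalities of the distinct sets of types that its messages certify. With \(2s+2\) copies of each message, \eqref{eq:G} implies the comparison of outcomes for \emph{all} preferences, however many actions there are. The factor two is best possible. With \(N\) types, the sender may need on the order of \(\sqrt N\,2^N\) copies before mediation gains him anything, although he only ever submits the first. Corollary~\ref{cor:H} shows that this is the exact worst-case order for structures satisfying WZ's condition (H).

The results on general preferences concern WZ's solution concept, sequential equilibrium with a mediator who does not tremble. Like several of their constructions, ours use actions that are optimal for the receiver at a single belief. We make no claim about generic receiver payoffs.

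\subsection{Related work}

The first part of the paper belongs to the literature on comparing information.\footnote{See \citet{blackwell1953} and \citet{gossner2000}. Enlarging the state space to obtain a converse has a precedent in the quantum Blackwell theorem of \citet{shmaya2005}, which uses an auxiliary system.} The closest results are WZ's Theorems 4.1 and 4.3. Our upper bound adapts the test preferences from the proofs of those theorems. Our lower bound reduces the number of messages by a Carath\'eodory argument, as in \citet{besterstrausz2001}. The new ingredient is a pair of structures for which this reduction always preserves payoffs but cannot always preserve outcomes.

The second part relates to revelation principles. \citet{forgeskoessler2005} give canonical representations of communication with certifiable types, in which evidence is accompanied by a report of one's type. Without evidence, it is known that direct communication can entail a loss under refinements of Nash equilibrium, and that it matters whether the mediator may tremble.\footnote{See \citet{dhillonmertens1996}, \citet{gerardimyerson2007}, and \citet{sugayawolitzky2021}. Our description of consistent beliefs by orders of magnitude follows \citet{krepswilson1982} and \citet{bbd1991}.} We quantify the additional language required with one sender, one receiver, a full-support prior, and hard evidence. We know of no earlier bound, upper or lower, on either of the two quantities studied here.

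\section{Model}\label{sec:model}

We use WZ's model. A sender (he) has a type in a set \(\Theta\) with \(N\) elements. An \emph{evidence structure} \(\cE\) consists of a finite set \(M\) of messages and, for each \(m\in M\), the nonempty set \(E_m\subseteq\Theta\) of types who can submit it. Different messages may have the same set. There is a \emph{common message} \(m_0\) with \(E_{m_0}=\Theta\). A message is \emph{exclusive} to \(\theta\) if \(E_m=\{\theta\}\), and \emph{complete provability} means that every type has such a message.

A \emph{problem} consists of a finite action set \(A\), a full-support prior \(\mu\), and payoffs \(u,v\colon A\times\Theta\to\R\) for the receiver (she) and the sender, with each \(v(\cdot,\theta)\) nonconstant. It is \emph{compatible} if no two types rank a pair of actions strictly in opposite directions.

A mediator commits to a finite signal space \(Y\) and a map \(g\colon M\to\Delta(Y)\). The sender learns his type and submits an available message. The receiver sees only the resulting signal and chooses an action. A \emph{mediated equilibrium} is a choice of \((Y,g)\) and a sequential equilibrium of this game. In particular, \(g\) is held fixed along the sequence of trembles that justifies the receiver's beliefs.

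An \emph{outcome} is a map \(q\colon\Theta\to\Delta(A)\). It is \emph{obedient} if each action \(a\) that it uses is optimal for the receiver at the belief proportional to \(\mu(\cdot)q(a\mid\cdot)\). It is a \emph{mediation outcome} if some mediated equilibrium induces it, in which case it is obedient. Given a problem, \(\VMD(\cE)\) is the supremum of the sender's \textit{ex ante} payoff over mediation outcomes under \(\cE\). His maximum over obedient outcomes is the persuasion value \(\VBP\) of \citet{kamenicagentzkow2011}.

A \emph{reporting matrix} is a row-stochastic \(S\in\R_+^{\Theta\times M}\) with \(S_{\theta m}=0\) whenever \(\theta\notin E_m\). For two structures on \(\Theta\), distinguished by superscripts, \(\cE^1\geG\cE^2\) means that
\begin{equation}\tag{G}\label{eq:G}
\begin{gathered}
\text{every reporting matrix }S^2\text{ of }\cE^2\text{ equals }S^1K,\\
\text{where }S^1\text{ is a reporting matrix of }\cE^1,\ K\text{ is row-stochastic,}\\
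\text{and }K_{mn}>0\text{ implies }E^1_m\subseteq E^2_n.
\end{gathered}
\end{equation}
WZ's Theorem 4.3 states that \(\cE^1\geG\cE^2\) if and only if, in every compatible problem, every mediation outcome under \(\cE^2\) is one under \(\cE^1\).

Finally, a set of types is \emph{provable} if it is a union of sets \(E_m\). A structure satisfies \emph{condition (H)} if, for every provable set \(B\), the types \(\theta\in B\) can be assigned distinct messages \(m_\theta\) with \(\theta\in E_{m_\theta}\subseteq B\).

\section{Payoffs and garbling}\label{sec:payoff}

Can the sender's value detect every failure of \eqref{eq:G}? Write \(\cE^1\geP\cE^2\) if \(\VMD(\cE^1)\ge\VMD(\cE^2)\) in every compatible problem. To measure the distance between this order and \eqref{eq:G}, let \(\cE[b]\) be the structure obtained by adding \(b\) \emph{bystanders} to \(\cE\). Each bystander is a new type who can submit one new exclusive message, the messages with \(E_m=\Theta\), and nothing else. Thus \(\cE[0]=\cE\). The proofs of all results are in the appendix.

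\begin{theorem}\label{thm:payoff}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item If \(b\ge|M^2|\), then \(\cE^1\geG\cE^2\) if and only if \(\cE^1[b]\geP\cE^2[b]\).
\item Let \(N\ge10\) and \(3N+5\le r\le\binom{N-3}{\lfloor(N-3)/2\rfloor}+2\). There are structures on \(N\) types, with \(|M^2|=r\), such that \(\cE^1\geG\cE^2\) fails but
\[
\cE^1[b]\geP\cE^2[b]\qquad\text{whenever }0\le b\le r-3N-5.
\]
For these \(b\) and every compatible problem, each mediation outcome under \(\cE^2[b]\) has a counterpart under \(\cE^1[b]\) with the same ex ante payoffs for both players and the same payoff for each of the \(N\) original types.
\end{enumerate}
\end{theorem}

Taking \(N=10\), \(r=35\), and \(b=0\) shows that the comparison of payoffs cannot be added to the equivalent statements in WZ's Theorem 4.3. For large \(r\) we can take \(N=O(\log r)\), so the bound in part (i) is tight up to an additive logarithmic term. In terms of the original type space, the number of bystanders required can be of order \(2^N/\sqrt N\).

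To see why bystanders help, note that an outcome whose posteriors are linearly independent can be made the unique solution of a persuasion problem. Matching its payoff then requires matching the outcome. Bystanders supply the dimensions needed for independence.

The example in part (ii) has two types who compete for a large stock of messages. Under \(\cE^1\), type \(\alpha\) needs a different message from the stock to imitate each of many messages of \(\cE^2\). Type \(\beta\) needs just one, and any will do. If \(\alpha\) mixes over all of his messages, none is left for \(\beta\), and \eqref{eq:G} fails. But payoffs and incentives depend on \(\alpha\)'s mixture through only about \(3N+b\) linear statistics. By rescaling the probabilities of the recommendations, the mediator can preserve these statistics and free a message.

The payoff order also differs from WZ's order for type-independent preferences. Write \(\cE^1\succeq\cE^2\) if \(\VMD(\cE^1)\ge\VMD(\cE^2)\) in every problem in which \(v\) does not depend on the type.

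\begin{corollary}\label{cor:between}
We have \(\cE^1\geG\cE^2\Longrightarrow\cE^1\geP\cE^2\Longrightarrow\cE^1\succeq\cE^2\), and neither implication can be reversed in general.
\end{corollary}

\section{General sender preferences}\label{sec:general}

We now drop compatibility and ask what remains of the sufficiency of \eqref{eq:G}. WZ observe that garbling preserves the outcome and the sender's incentives for any preferences. What is at stake is whether the receiver can be made to carry out the threat that follows nondisclosure.

\subsection{Two-dimensional preferences}

By WZ's Proposition 4.4, \eqref{eq:G} implies the comparison of outcomes if every \(v(\cdot,\theta)\) is an affine function of a single index \(x(a)\). A second index overturns even the comparison of payoffs.

\begin{proposition}\label{prop:plane}
Let \(N=3\). Let \(\cE^1\) consist of the common message and one exclusive message for each type, and let \(\cE^2\) add a second exclusive message for one type. Then \(\cE^1\geG\cE^2\). There is nevertheless a problem with five actions and \(v(a,\theta)=\beta_1(\theta)x_1(a)+\beta_2(\theta)x_2(a)\) in which
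\[
\VMD(\cE^1)=0<\tfrac14=\VMD(\cE^2)=\VBP.
\]
\end{proposition}

In the example, nondisclosure must be punished by a lottery that includes two particular actions. Neither can occur on the equilibrium path, and the receiver is willing to take them only at different beliefs. Under \(\cE^1\), the only unused message is \(m_0\), and one message supports one belief. The duplicate supplies the other.

\subsection{The number of copies}

This suggests a repair. Let \(k\cE\) be the structure with \(k\) copies of each message of \(\cE\). Equivalently, the sender attaches one of \(k\) unverifiable labels to his evidence. Define the \emph{size} of \(\cE\) by
\[
s(\cE)\coloneqq\sum_{E\in\{E_m\colon m\in M\}}|E|,
\]
where each distinct set is counted once. Thus \(s(\cE)\le N2^{N-1}\).

\begin{theorem}\label{thm:copies}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item If \(\cE^1\geG\cE^2\) and \(k\ge2s(\cE^1)+2\), then in every problem, every mediation outcome under \(\cE^2\) is one under \(k\cE^1\).
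\item For every \(N\ge12\), there are a structure \(\cE\) on \(N\) types satisfying \textup{(H)}, an integer \(p\), and a problem such that \(\cE\geG(p+1)\cE\) and
\[
\VMD(k\cE)=0<\tfrac1N=\VMD\bigl((p+1)\cE\bigr)=\VBP\qquad\text{for }1\le k\le p-2.
\]
Zero is the sender's payoff without communication. As \(N\to\infty\), we have \(p/s(\cE)\to2\), and \(p\) is of exact order \(\sqrt N\,2^N\).
\end{enumerate}
\end{theorem}

Both parts rest on the order in which threats become credible. Consistent beliefs rank unused messages by how unlikely they are. The receiver attributes a recommendation to the likeliest messages that produce it. Once those messages make an action credible, any less likely message can use that action without disturbing her belief. However, the messages that make it credible must not tempt the sender either, and preventing this may require other threats that are already credible.

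The lower bound builds a chain of \(p\) threats, each of which can be introduced only with the help of its predecessor. The last is needed to punish nondisclosure. Every link requires one particular type to tremble to a new message, so he needs about \(p\) ways of proving who he is. In particular, attaching a report of one's type to the evidence, which takes \(N\) labels, is far from enough.

For the upper bound, we associate with each set \(E^1_m\) the cone of weights on its types under which no threat available so far is a net punishment. These cones shrink as threats accumulate. Steps during which no cone loses a dimension can be carried out simultaneously, and the cones have at most \(s(\cE^1)\) dimensions to lose.

Under (H), WZ's Theorem 4.2 reduces the comparison for type-independent preferences to inclusion of provable sets. We can determine the cost of extending that criterion to all preferences.

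\begin{corollary}\label{cor:H}
Let \(k^*(N)\) be the least \(k\) with the following property. Whenever \(\cE^1\) and \(\cE^2\) are structures on \(N\) types, \(\cE^1\) satisfies \textup{(H)}, and every set provable under \(\cE^2\) is provable under \(\cE^1\), every mediation outcome under \(\cE^2\) is one under \(k\cE^1\), in every problem. There are constants \(0<c<C\) such that
\[
c\sqrt N\,2^N\le k^*(N)\le C\sqrt N\,2^N\qquad\text{for every }N\ge12.
\]
\end{corollary}

\begin{thebibliography}{99}
\bibitem[Bester and Strausz(2001)]{besterstrausz2001}
H.~Bester and R.~Strausz. Contracting with imperfect commitment and the revelation principle: The single agent case. \emph{Econometrica}, 69:1077--1098, 2001.
\bibitem[Blackwell(1953)]{blackwell1953}
D.~Blackwell. Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24:265--272, 1953.
\bibitem[Blume et~al.(1991)]{bbd1991}
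L.~Blume, A.~Brandenburger, and E.~Dekel. Lexicographic probabilities and equilibrium refinements. \emph{Econometrica}, 59:81--98, 1991.
\bibitem[Dhillon and Mertens(1996)]{dhillonmertens1996}
A.~Dhillon and J.-F. Mertens. Perfect correlated equilibria. \emph{Journal of Economic Theory}, 68:279--302, 1996.
\bibitem[Forges and Koessler(2005)]{forgeskoessler2005}
F.~Forges and F.~Koessler. Communication equilibria with partially verifiable types. \emph{Journal of Mathematical Economics}, 41:793--811, 2005.
\bibitem[Gerardi and Myerson(2007)]{gerardimyerson2007}
D.~Gerardi and R.~B. Myerson. Sequential equilibria in Bayesian games with communication. \emph{Games and Economic Behavior}, 60:104--134, 2007.
\bibitem[Gossner(2000)]{gossner2000}
O.~Gossner. Comparison of information structures. \emph{Games and Economic Behavior}, 30:44--63, 2000.
\bibitem[Kamenica and Gentzkow(2011)]{kamenicagentzkow2011}
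E.~Kamenica and M.~Gentzkow. Bayesian persuasion. \emph{American Economic Review}, 101:2590--2615, 2011.
\bibitem[Kleitman(1966)]{kleitman1966}
D.~Kleitman. On a combinatorial problem of Erd\H{o}s. \emph{Proceedings of the American Mathematical Society}, 17:139--141, 1966.
\bibitem[Kreps and Wilson(1982)]{krepswilson1982}
D.~M. Kreps and R.~Wilson. Sequential equilibria. \emph{Econometrica}, 50:863--894, 1982.
\bibitem[Shmaya(2005)]{shmaya2005}
E.~Shmaya. Comparison of information structures and completely positive maps. \emph{Journal of Physics A}, 38:9717--9727, 2005.
\bibitem[Sugaya and Wolitzky(2021)]{sugayawolitzky2021}
T.~Sugaya and A.~Wolitzky. The revelation principle in multistage games. \emph{Review of Economic Studies}, 88:1503--1540, 2021.
\bibitem[Whitmeyer and Zhang(2026)]{wz2026}
M.~Whitmeyer and K.~Zhang. Mediated disclosure. arXiv:2610.36490, 2026.
\end{thebibliography}

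\appendix
\section{Proofs}

For \(x\in\R_+^A\), write \(|x|=\sum_ax(a)\) and \(v(x,\theta)=\sum_ax(a)v(a,\theta)\). Given an outcome \(q\), let \(w(\theta)=v(q(\theta),\theta)\). We say that \(x\) \emph{deters} a set of types if \(v(x,\theta)\le|x|\,w(\theta)\) for every \(\theta\) in the set.

We begin by describing mediation outcomes. Assign to each message \(m\) a lottery \(\ell_m\in\Delta(A)\), a \emph{level} \(\lambda(m)\in\{0,1,\ldots\}\), and a nonzero vector of \emph{weights} \(X(\cdot,m)\in\R_+^\Theta\) supported on \(E_m\). The level of an action is \(\lambda(a)=\min\{\lambda(m)\colon\ell_m(a)>0\}\), with \(\min\varnothing=\infty\). The assignment is a \emph{ladder} for \(q\) if
\begin{enumerate}[label=(L\arabic*),leftmargin=3em]
\item \(\sum_{m\colon\lambda(m)=0}X(\theta,m)\ell_m=\mu(\theta)q(\theta)\) for every \(\theta\);
\item \(\ell_m\) deters \(E_m\) for every \(m\);
\item every action \(a\) of finite level is optimal for the receiver at the belief proportional to \(\sum_{m\colon\lambda(m)=\lambda(a)}X(\cdot,m)\ell_m(a)\).
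\end{enumerate}

\begin{lemma}\label{lem:ladder}
An outcome is a mediation outcome if and only if it has a ladder. An assignment to only some messages that satisfies \textup{(L1)--(L3)} extends to a ladder if some lottery over its finite-level actions deters \(\Theta\).
\end{lemma}

\begin{proof}
Given a ladder, use the actions of finite level as signals, draw the signal after \(m\) from \(\ell_m\), and let the receiver follow it. Let type \(\theta\) submit each level-zero message \(m\) with probability \(X(\theta,m)/\mu(\theta)\). By (L1) this is a strategy and induces \(q\), and by (L2) it is optimal. Let \(L\) be the largest level of a message. Consider trembles under which \(\theta\) submits each available \(m\) with probability proportional to
\[
\varepsilon^{\lambda(m)}X(\theta,m)/\mu(\theta)+\varepsilon^{L+1}.
\]
As \(\varepsilon\to0\), the normalizing constants tend to one and the beliefs tend to those in (L3). We therefore have a sequential equilibrium.

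Conversely, take a mediated equilibrium inducing \(q\), with receiver strategy \(\psi\), and set \(\ell_m(a)=\sum_yg(y\mid m)\psi(a\mid y)\). Along the sequence of trembles, let \(P^i(\theta,m)\) be the joint probability of \((\theta,m)\) and \(P^i(m)>0\) its marginal. Pass to a subsequence on which all ratios \(P^i(\theta,m)/P^i(m')\) converge in \([0,\infty]\). Group together messages whose probabilities have a positive finite limiting ratio. Number the groups \(0,1,\ldots\) so that each is negligible relative to its predecessors, and let \(\lambda(m)\) be the number of the group of \(m\). Set
\[
X(\theta,m)=\lim_i\frac{P^i(\theta,m)}{\sum_{m'\colon\lambda(m')=\lambda(m)}P^i(m')}.
\]
Level zero consists of the messages used in equilibrium, which gives (L1). Sender optimality gives (L2).

For (L3), let \(l=\lambda(a)<\infty\) and consider a signal \(y\) with \(\psi(a\mid y)>0\). No message of level below \(l\) generates \(y\). Hence the vector \(\sum_{m\colon\lambda(m)=l}X(\cdot,m)g(y\mid m)\) is either zero or proportional to the belief after \(y\), at which \(a\) is optimal. Multiplying by \(\psi(a\mid y)\) and summing over \(y\) gives (L3).

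For the last statement, give every remaining message the deterring lottery, any admissible weights, and a new highest level. No action changes its level.
\end{proof}

The next fact is implicit in WZ's proofs.

\begin{lemma}\label{lem:compatible}
In a compatible problem, \(q\) is a mediation outcome if and only if it is obedient and \(q(\theta)=\sum_mS_{\theta m}\ell_m\) for a reporting matrix \(S\) and lotteries such that \(\ell_m\) deters \(E_m\) for every message used by \(S\). Moreover, \(\VMD\) is attained.
\end{lemma}

\begin{proof}
The conditions are necessary, even with deterrence required at all messages. For sufficiency, put the used messages at level zero with weights \(\mu(\theta)S_{\theta m}\). Among the actions used by \(q\), take one minimizing \(\sum_\theta v(a,\theta)\). By compatibility, it is worst among them for every type, so it deters \(\Theta\), and Lemma~\ref{lem:ladder} applies. With deterrence required at all messages, the conditions define a compact set of triples \((q,S,\ell)\), which gives attainment.
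\end{proof}

\subsection{Proof of Theorem \ref{thm:payoff}}

\begin{proof}[Proof of part (i)]
Suppose \(\cE^1\geG\cE^2\), and take a reporting matrix of \(\cE^2[b]\). Factor the rows of the original types using \eqref{eq:G}. Let each bystander submit his exclusive message, and convert it according to his row. The required inclusions continue to hold, because a message available to all of \(\Theta\) is converted only into such messages. Thus \(\cE^1[b]\geG\cE^2[b]\), and WZ's Theorem 4.3 gives \(\cE^1[b]\geP\cE^2[b]\).

Conversely, suppose \(\cE^1[b]\geP\cE^2[b]\) with \(b\ge r=|M^2|\). Fix a full-support prior on the enlarged type space and a reporting matrix \(S^2\) of \(\cE^2\). List \(M^2\) as \(n_1,\ldots,n_r\), where some type uses \(n_1\). Introduce actions \(a_0,\ldots,a_r\), all worth zero to the bystanders. For an original type \(\theta\), set
\[
v(a_0,\theta)=0,\qquad v(a_j,\theta)=j+\one_{\{\theta\notin E^2_{n_j}\}}\quad(1\le j\le r).
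\]
The lottery \(\ell_{n_j}=\frac1j\delta_{a_j}+(1-\frac1j)\delta_{a_0}\) is worth one to every type in \(E^2_{n_j}\). Let \(q(\theta)=\sum_jS^2_{\theta n_j}\ell_{n_j}\) for the original types. Give \(r\) of the bystanders the sure actions \(a_0,a_2,\ldots,a_r\), and give any others \(a_0\).

The vectors \(q(a_j\mid\cdot)\), \(0\le j\le r\), are linearly independent. In a vanishing combination, the bystanders' coordinates force every coefficient except that of \(a_1\) to be zero, and \(q(a_1\mid\cdot)\ne0\). The corresponding posteriors \(\pi_0,\ldots,\pi_r\) are therefore linearly independent.

\begin{claim}
We can add actions and choose \(u\) so that the problem is compatible and \(q\) is the only obedient outcome attaining \(\VBP\).
\end{claim}

\begin{proof}[Proof of the claim]
We use the receiver payoffs from the proof of WZ's Theorem 4.1. Add an action \(d_{j\tau}\) for each \(j\) and each type \(\tau\), bystanders included. With \(0<\varepsilon<\min_{i\ne j}\|\pi_i-\pi_j\|^2\), set
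\[
u(a_j,\theta)=2\pi_j(\theta)-\|\pi_j\|^2,\qquad
u(d_{j\tau},\theta)=u(a_j,\theta)+\varepsilon\bigl(\one_{\{\theta=\tau\}}-\pi_j(\tau)\bigr).
\]
At any belief other than \(\pi_j\), some \(d_{j\tau}\) is strictly better than \(a_j\). At \(\pi_j\), the action \(a_j\) ties with each \(d_{j\tau}\). For \(i\ne j\), it beats \(a_i\) by \(\|\pi_i-\pi_j\|^2>\varepsilon\), and hence beats each \(d_{i\tau}\). So \(a_j\) is optimal exactly at \(\pi_j\), and \(q\) is obedient.

By independence, there is a vector \(h\) with \(\pi_j\cdot h=\pi_j\cdot v(a_j,\cdot)\) for every \(j\). Give all added actions the same sender payoff at all types, smaller than zero and than every coordinate of \(h\). Every type's payoff is nonconstant and weakly increases from the added actions through \(a_0,\ldots,a_r\), so the problem is compatible. An obedient outcome \(q'\) pays
\[
\mu\cdot h+\sum_a\sum_\theta\mu(\theta)q'(a\mid\theta)\bigl[v(a,\theta)-h(\theta)\bigr].
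\]
The inner sum is zero for each \(a_j\) and negative for each added action that \(q'\) uses. Thus \(q'\) is optimal exactly when it uses only \(a_0,\ldots,a_r\). Their probabilities must then average the \(\pi_j\) to \(\mu\), so independence gives \(q'=q\).
\end{proof}

By Lemma~\ref{lem:compatible}, \(q\) is a mediation outcome under \(\cE^2[b]\): the original types follow \(S^2\) and the bystanders submit their exclusive messages. Payoff dominance, attainment, and the claim imply that \(q\) is also one under \(\cE^1[b]\). In such an equilibrium, let \(S^1\) be the original types' strategy and \(\ell^1_m\) the lottery after \(m\).

Suppose an original type \(\theta'\) uses \(m\), and set \(K_{mn_j}=j\,\ell^1_m(a_j)\). The lottery \(\ell^1_m\) is supported on \(a_0\) and on actions \(a_j\) with \(\theta'\in E^2_{n_j}\), and it is worth one to \(\theta'\). Hence \(\sum_jK_{mn_j}=1\). Any original type \(\theta\in E^1_m\) would then obtain
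\[
1+\sum_{j\colon\theta\notin E^2_{n_j}}\ell^1_m(a_j)
\]
from \(m\). This cannot exceed one, so \(K_{mn_j}>0\) implies \(E^1_m\subseteq E^2_{n_j}\). Convert every other message of \(\cE^1\) into the common message. Finally, \((S^1K)_{\theta n_j}=j\,q(a_j\mid\theta)=S^2_{\theta n_j}\), which proves \eqref{eq:G}.
\end{proof}

\begin{proof}[Proof of part (ii)]
Let \(\Theta=\{\alpha,\beta,\gamma\}\cup I\) with \(|I|=N-3\), and let \(p=r-2\). Choose distinct sets \(U_1,\ldots,U_p\subseteq I\) of cardinality \(\lfloor(N-3)/2\rfloor\). Besides its common message \(n_0\), structure \(\cE^2\) has messages with
\[
E^2_{n_j}=\{\alpha,\beta,\gamma\}\cup U_j\quad(1\le j\le p),\qquad E^2_{n_*}=\Theta\setminus\{\gamma\}.
\]
Structure \(\cE^1\) has its common message, an exclusive message for each type in \(I\cup\{\gamma\}\), and messages with
\[
E^1_{m_j}=\{\alpha,\beta\}\cup U_j\quad(1\le j\le p),\qquad E^1_{m_*}=\{\beta,\gamma\}.
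\]

To see that \eqref{eq:G} fails, let \(\alpha\) mix uniformly over \(n_1,\ldots,n_p\), let \(\beta\) submit \(n_*\), and let the other types submit \(n_0\). The only message of \(\alpha\) in \(\cE^1\) whose set lies in \(E^2_{n_j}\) is \(m_j\). So \(K_{m_jn_j}>0\) for \(1\le j\le p\). A message used by \(\beta\) must be converted into \(n_*\) with probability one. It must therefore be unavailable to \(\gamma\), and so is one of \(m_1,\ldots,m_p\), a contradiction.

Now let \(b\le r-3N-5\). Fix a compatible problem and a mediated equilibrium under \(\cE^2[b]\), with reporting matrix \(S\), lotteries \(\ell_n\), and outcome \(q\). Define vectors in \(\R^A_+\) by
\[
P_\theta=\mu(\theta)q(\theta),\qquad P^*=\mu(\beta)S_{\beta n_*}\ell_{n_*},\qquad P^\circ=P_\beta-P^*.
\]
Then \(P^*\) deters \(\Theta\setminus\{\gamma\}\). Also \(P^\circ\) deters \(\{\beta,\gamma\}\), because \(\gamma\) can submit every message of \(\beta\) except \(n_*\).

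Let \(D\) be the set of messages used by \(\alpha\). For \(t\in\R_+^D\), define
\[
\rho_t(a)=\begin{cases}\sum_{n\in D}t_n\ell_n(a)\big/q(a\mid\alpha),&q(a\mid\alpha)>0,\\1,&q(a\mid\alpha)=0,\end{cases}
\]
and write \(\rho_tP\) for the coordinatewise product. Note that \(\rho_tP_\alpha=\mu(\alpha)\sum_{n\in D}t_n\ell_n\). The following quantities are affine in \(t\):
\begin{enumerate}[label=(\alph*),nosep]
\item the masses \(|\rho_tP^*|\), \(|\rho_tP^\circ|\), and \(|\rho_tP_\theta|\) for every \(\theta\ne\beta\), bystanders included;
\item \(v(\rho_tP_\theta,\theta)\) for \(\theta\in I\cup\{\gamma\}\);
\item \(v(\rho_tP^*,\theta)\) for \(\theta\in\Theta\setminus\{\gamma\}\), and \(v(\rho_tP^\circ,\theta)\) for \(\theta\in\{\beta,\gamma\}\);
\item \(\sum_{\theta,a}\rho_t(a)P_\theta(a)v(a,\theta)\) and \(\sum_{\theta,a}\rho_t(a)P_\theta(a)u(a,\theta)\), summed over all types.
\end{enumerate}
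Their number is \((N+b+1)+(N-2)+(N+1)+2=3N+b+2\le p-1\). Require each to equal its value at \(t=(S_{\alpha n})_{n\in D}\), where \(\rho_t\equiv1\). This system has a nonnegative solution, so it has one with at most \(p-1\) nonzero coordinates. Fix such a \(t\).

By (a), \(\widetilde q(\theta)=\rho_tP_\theta/\mu(\theta)\) is an outcome and \(\sum_nt_n=1\). It is obedient, since each action that it uses has the same posterior as under \(q\). Each original type keeps his payoff. For \(\alpha\), this is because every message in \(D\) is worth \(w(\alpha)\) to him; for the others, it follows from (b) and (c). By (d), both \textit{ex ante} payoffs are unchanged. By (a) and (c), \(\rho_tP^*\) still deters \(\Theta\setminus\{\gamma\}\), and \(\rho_tP^\circ\) still deters \(\{\beta,\gamma\}\).

It remains to induce \(\widetilde q\) under \(\cE^1[b]\). Map the support of \(t\) injectively into \(\{m_1,\ldots,m_p\}\), sending \(n_j\) to \(m_j\) for \(1\le j\le p\) and sending \(n_0\) and \(n_*\), if present, to free messages. Let \(\alpha\) submit the image of \(n\) with probability \(t_n\), and attach \(\ell_n\) to it. The set of the image lies in \(E^2_n\), so \(\ell_n\) deters it.

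At least one of \(m_1,\ldots,m_p\) remains free. Let \(\beta\) submit it with probability \(|\rho_tP^*|/\mu(\beta)\) and submit \(m_*\) otherwise. Attach to these two messages, if used, the lotteries proportional to \(\rho_tP^*\) and \(\rho_tP^\circ\), respectively. Every other type \(\theta\) submits his exclusive message and receives \(\widetilde q(\theta)\). Lemma~\ref{lem:compatible} completes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor:between}}

\begin{proof}
The first implication follows from WZ's Theorem 4.3, and Theorem~\ref{thm:payoff}(ii) with \(b=0\) refutes its converse. The second holds because type-independent preferences are compatible.

To refute its converse, take the pair just constructed. By Theorem~\ref{thm:payoff}(i), \(\cE^1[r]\geP\cE^2[r]\) fails. By WZ's Theorem 4.1, \(\cE^1[r]\succeq\cE^2[r]\) holds if, for every nonempty set \(B\), each strategy of the types in \(B\) under \(\cE^2[r]\) that uses only messages whose sets lie in \(B\) is a garbling of such a strategy under \(\cE^1[r]\).

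It is enough to assign to the types in each \(B\) provable under \(\cE^2[r]\) distinct available messages of \(\cE^1[r]\) whose sets lie in \(B\). Types other than \(\alpha\) and \(\beta\) have exclusive messages. If \(B\) contains \(\alpha\) or \(\beta\), then it contains some \(E^2_{n_j}\) with \(1\le j\le p\), or it contains \(E^2_{n_*}\). Assign \(m_j,m_*\) to \(\alpha,\beta\) in the first case, and \(m_1,m_2\) in the second.
\end{proof}

\subsection{Proof of Proposition \ref{prop:plane}}

\begin{proof}
Condition \eqref{eq:G} holds because each type's exclusive message can be converted according to his row of \(S^2\). Let \(\Theta=\{1,2,3\}\), let type \(1\) have the duplicate, and let \(\mu=(\frac14,\frac12,\frac14)\). Payoffs, listed by type, are
\[
\begin{array}{c|ccccc}
&d_+&d_-&a^*&a_1&a_2\\\hline
u&(0,1,-1)&(0,-1,1)&(-1,0,0)&(0,-1,-1)&(-1,1,-2)\\
v&(0,0,0)&(0,0,0)&(-1,2,-1)&(-1,4,-3)&(1,-2,1)
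\end{array}
\]
Each vector \(v(a,\cdot)\) sums to zero, so these vectors lie in a plane and \(v\) has the stated form. At a belief \(\pi\), the better of \(d_+\) and \(d_-\) gives the receiver \(|\pi(2)-\pi(3)|\). Hence \(a^*\), \(a_1\), and \(a_2\) are optimal exactly at \((0,\frac12,\frac12)\), \(\delta_1\), and \(\delta_2\), respectively. An obedient outcome therefore has \(q(a^*\mid\cdot)=(0,t,2t)\) for some \(t\le\frac12\), and
\[
w=\bigl(-q(a_1\mid1),\ 2t-2q(a_2\mid2),\ -2t\bigr).
\]
Its \textit{ex ante} payoff is at most \(t/2\le\frac14\).

Under \(\cE^2\), put the three original exclusive messages at level zero, with the prior weights and the lotteries \(\delta_{d_+}\), \(\frac12\delta_{a^*}+\frac12\delta_{d_+}\), and \(\delta_{a^*}\). Then \(w=(0,1,-1)\) and the payoff is \(\frac14\). Put the duplicate at level one with the lottery \(\delta_{a_1}\). Put \(m_0\) at level two, with all weight on type \(2\) and the lottery \(\frac12\delta_{a_1}+\frac12\delta_{a_2}\), which pays exactly \(w\). This is a ladder, so \(\VMD(\cE^2)=\VBP=\frac14\).

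Now take a ladder under \(\cE^1\), and write \(\ell=\ell_{m_0}\). Since
\[
0=\sum_\theta v(\ell,\theta)\le\sum_\theta w(\theta)=-q(a_1\mid1)-2q(a_2\mid2),
\]
the outcome uses neither \(a_1\) nor \(a_2\), and \(v(\ell,\cdot)=(0,2t,-2t)\). The first and third coordinates give \(\ell(a_1)=t\) and \(\ell(a_2)=t+\ell(a^*)\). If \(t>0\), then \(m_0\) is not at level zero, so all three exclusive messages are. Both \(a_1\) and \(a_2\) then follow only \(m_0\), and (L3) makes them optimal at the same belief, which is impossible. Thus \(t=0\) and the payoff is zero. Always recommending \(d_+\) attains it.
\end{proof}

\subsection{Proof of Theorem \ref{thm:copies}}

\begin{proof}[Proof of part (i)]
Let \(s=s(\cE^1)\), and take a ladder \((\ell,\lambda,X)\) for \(q\) under \(\cE^2\) with levels \(0,\ldots,L\). For \(x\in\R_+^A\), let \(z(x)\in\R^\Theta\) have coordinates \(v(x,\theta)-|x|w(\theta)\), and write \(z(a)=z(\delta_a)\). So \(z\) is linear, and \(x\) deters \(E\) exactly when \(z(x)\le0\) on \(E\). Let \(A_l=\{a\colon\lambda(a)\le l\}\), with \(A_{-1}=\varnothing\). For each distinct set \(E\) of \(\cE^1\), define the cone
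\[
C_l^E=\bigl\{\nu\in\R_+^\Theta\colon\nu=0\text{ outside }E,\ \ \nu\cdot z(a)\ge0\text{ for all }a\in A_l\bigr\}.
\]
These cones decrease with \(l\). Call a level \(l\ge1\) \emph{critical} if, for some \(E\), the span of \(C_l^E\) is smaller than that of \(C_{l-1}^E\). The dimensions of the spans sum to at most \(s\), so at most \(s\) levels are critical.

Partition \(\{0,\ldots,L\}\) into consecutive \emph{blocks}: the set \(\{0\}\), a singleton for each critical level, and the maximal intervals of remaining levels. There are at most \(1+s+(s+1)\le k\) blocks. We replace each block by a single level, using its own copy of \(\cE^1\).

Fix a block \(B=\{l_0+1,\ldots,l_1\}\). Let \(X^B\) be the matrix \(X\) with the columns of messages whose level is outside \(B\) set to zero. Normalize its nonzero rows, let the types with zero rows submit the common message, apply \eqref{eq:G}, and multiply each row by its original sum. This gives
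\[
X^B=\widetilde XK,
\]
where \(\widetilde X\ge0\), each column \(\widetilde X(\cdot,m)\) is supported on \(E^1_m\), and \(K\) is as in \eqref{eq:G}. Call \(m\) \emph{active} if its column is nonzero. If \(m\) is active and \(K_{mn}>0\), then \(\lambda(n)\in B\), and \(\ell_n\) deters \(E^1_m\subseteq E^2_n\).

Let \(\ell_n^\circ\) agree with \(\ell_n\) on actions of level \(\lambda(n)\) and be zero elsewhere. For active \(m\), set \(x_m=\sum_nK_{mn}\ell^\circ_n\). This vector is supported on actions whose level is in \(B\).

\begin{claim}
For each active \(m\), there is \(x'_m\in\R_+^A\), supported on \(A_{l_0}\), such that \(x_m+x'_m\) deters \(E^1_m\).
\end{claim}

\begin{proof}[Proof of the claim]
If \(B\) is a singleton, take \(x'_m=\sum_nK_{mn}(\ell_n-\ell_n^\circ)\). Otherwise \(B\) has no critical level. Write \(E=E^1_m\), and let \(\nu\in C^E_{l_1}\) and \(K_{mn}>0\). Since \(\ell_n\) deters \(E\), we have \(\nu\cdot z(\ell_n)\le0\). Every action \(a\) in the support of \(\ell_n\) lies in \(A_{l_1}\), so \(\nu\cdot z(a)\ge0\). Hence \(\nu\cdot z(a)=0\) for each such action, and \(\nu\cdot z(x_m)=0\).

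The cones \(C^E_{l_0}\) and \(C^E_{l_1}\) have the same span, so \(\nu\cdot z(x_m)=0\) for all \(\nu\in C^E_{l_0}\) as well. By Farkas' lemma, if no nonnegative \(x'\) supported on \(A_{l_0}\) satisfied \(z(x')\le-z(x_m)\) on \(E\), some \(\nu\in C^E_{l_0}\) would have \(\nu\cdot z(x_m)>0\).
\end{proof}

Number the blocks \(0,1,\ldots\) in increasing order. For each active \(m\) with \(x_m\ne0\), give this block's copy of \(m\) the block's number as its level, and give it the lottery and weights
\[
\frac{x_m+x'_m}{|x_m+x'_m|}\qquad\text{and}\qquad|x_m+x'_m|\,\widetilde X(\cdot,m).
\]
The claim gives (L2). An action \(a\) with \(\lambda(a)\in B\) appears in no earlier block, and it appears in this block only through the vectors \(x_m\). Moreover,
\[
\sum_{m\text{ active}}\widetilde X(\cdot,m)x_m(a)=\sum_nX^B(\cdot,n)\ell^\circ_n(a)=\sum_{n\colon\lambda(n)=\lambda(a)}X(\cdot,n)\ell_n(a)\ne0.
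\]
Thus \(a\) first appears in this block, with its original belief. This gives (L3), and for \(B=\{0\}\) it gives (L1). The actions of finite level are the same as before, and the original lottery of the common message deters \(\Theta\). Lemma~\ref{lem:ladder} completes the ladder.
\end{proof}

For part (ii), we need two lemmas. Call a set \(E_m\) \emph{minimal for \(\theta\)} if it contains \(\theta\) and no message available to \(\theta\) has a set properly contained in it.

\begin{lemma}\label{lem:H}
Suppose \(\cE^1\) satisfies \textup{(H)} and every set provable under \(\cE^2\) is provable under \(\cE^1\). Let \(\widehat\cE\) consist of the common message of \(\cE^1\) and its messages whose sets are minimal for some type. Then \(\widehat\cE\geG\cE^2\) and \(\cE^1\geG\cE^2\).
\end{lemma}

\begin{proof}
Apply (H) to a set \(E=E^1_m\). The types for which \(E\) is minimal receive distinct messages whose set is exactly \(E\). So every pair consisting of a type and a set minimal for him has a message of its own.

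If \(\theta\in E^2_n\), then \(E^2_n\) contains a set minimal for \(\theta\) under \(\cE^1\), because \(E^2_n\) is provable under \(\cE^1\). Choose one such set. Given \(S^2\), let \(\theta\) submit the corresponding message whenever he would have submitted \(n\). No message is used by two types, so each used message can be converted back according to its user's conditional distribution of \(n\). Convert unused messages into the common message. This satisfies \eqref{eq:G} for both structures.
\end{proof}

The second lemma constructs the chain of threats.

\begin{lemma}\label{lem:chain}
Let \(h\ge2\), \(T=\binom{2h-4}{h-2}\), and \(p=4T(h-1)\). There are a set \(W\) with \(2h+3\) elements, distinct subsets \(W_1,\ldots,W_{2T}\) with \(h+3\) elements each, and vectors \(z_1,\ldots,z_p,f_2,\ldots,f_p\in\R^W\) with the following properties.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item For \(2\le j\le p\), the vector \(z_{j-1}+z_j+f_j\) vanishes on some set \(W_{t(j)}\).
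\item If a nonnegative combination \(\sum_jx_jz_j+\sum_jx'_jf_j\) is nonpositive on some \(W_t\), then \(x_j>0\) implies \(x_{j-1}+x_{j+1}>0\), where \(x_0=x_{p+1}=0\).
\end{enumerate}
\end{lemma}

\begin{proof}
Let \(J=\{1,\ldots,2h\}\). Let \(U_1,U_3,\ldots,U_{2T-1}\) be the \(h\)-element subsets of \(J\) that contain \(1,2\) and omit \(3,4\), and let \(U_{2t}=J\setminus U_{2t-1}\). These \(2T\) sets are distinct. Let \(t_1,\ldots,t_{p/2}\) be the sequence that repeats the pair \(1,2\) exactly \(h-1\) times, then repeats the pair \(3,4\) exactly \(h-1\) times, and so on. With \(t_0=0\), consecutive terms differ by one.

Let \(e_j\) denote the unit vectors of \(\R^J\). For odd \(t\), assign the vectors \(e_j-e_1\), \(j\in U_t\setminus\{1\}\), one each to the \(h-1\) indices \(i\) with \(t_i=t\), giving \(e_2-e_1\) to the first. For even \(t\), assign the vectors \(e_j-e_3\), \(j\in U_t\setminus\{3\}\), in the same way, giving \(e_4-e_3\) to the last. Let \(\xi_i\) be the vector assigned to \(i\), and let \(\xi_0=0\). The vectors \(\xi_i\) with \(t_i=t\) are linearly independent, are supported on \(U_t\), and have coordinate sum zero. Also, for \(i\ge2\),
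\begin{equation}\label{eq:vanish}
\xi_i\text{ vanishes on }U_{t_{i-1}}\qquad\text{and}\qquad\xi_{i-1}\text{ vanishes on }U_{t_i}.
\end{equation}
Within a pair this holds because the two sets are disjoint. Between pairs it holds by the choice of the first and last vectors.

Let \(W\) consist of \(J\) and three further points, and let \(W_t\) consist of \(U_t\) and those points. Write a vector in \(\R^W\) as \((\xi,Q)\), where \(\xi\in\R^J\) and \(Q\) is the polynomial in \(\tau\) of degree at most two whose coefficients are the three further coordinates. For \(1\le t\le2T\), the linear functional
\[
\varphi_t(\xi,Q)=\sum_{j\in U_t}\xi(j)+Q(t)
\]
has strictly positive coefficients on \(W_t\) and zero coefficients elsewhere. For \(1\le i\le p/2\), set
\[
z_{2i-1}=\bigl(\xi_{i-1}+\xi_i,\ 3(\tau-t_{i-1})(\tau-t_i)\bigr),\qquad
z_{2i}=\bigl(-\xi_i,\ 3(\tau-t_i)^2\bigr).
\]

Fix \(t\). If the polynomial of \(z_j\) does not vanish at \(t\), its value there is at least three, so \(\varphi_t(z_j)\ge3-2>0\). The remaining vectors form disjoint triples \(z_{2i-1},z_{2i},z_{2i+1}\), one for each \(i\) with \(t_i=t\), where \(z_{p+1}\) is omitted. By \eqref{eq:vanish}, their restrictions to \(U_t\) are \(\xi_i,-\xi_i,\xi_i\). In particular, \(\varphi_t\) vanishes on them.

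For \(2\le j\le p\), let \(t(j)=t_{\lfloor j/2\rfloor}\) and
\[
f_j=-z_{j-1}-z_j+\bigl(C\,\one_{J\setminus U_{t(j)}},\ 0\bigr).
\]
Then (a) holds. The vectors \(z_{j-1}\) and \(z_j\) are adjacent members of a triple for \(t(j)\), so \(f_j\) vanishes on \(U_{t(j)}\) and \(\varphi_{t(j)}(f_j)=0\). Every other \(U_t\) meets \(J\setminus U_{t(j)}\). We can therefore choose \(C\) so large that \(\varphi_t(f_j)>0\) whenever \(t\ne t(j)\).

For (b), suppose the combination is nonpositive on \(W_t\). Then \(\varphi_t\) is nonpositive on it and nonnegative on each of its terms. Consequently, only vectors with \(\varphi_t=0\) have positive coefficients, and the combination vanishes on \(W_t\). Restricting it to \(U_t\) gives
\[
\sum_{i\colon t_i=t}(x_{2i-1}-x_{2i}+x_{2i+1})\,\xi_i=0.
\]
By independence, \(x_{2i}=x_{2i-1}+x_{2i+1}\) in each triple. Every \(z_j\) with \(x_j>0\) belongs to a triple, and (b) follows.
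\end{proof}

\begin{proof}[Proof of part (ii)]
Apply Lemma~\ref{lem:chain} with \(h=\lfloor N/2\rfloor-4\). The types are the elements of \(W\), five types \(\alpha,\beta,\gamma,\eta_0,\eta_1\), and one further type if \(N\) is odd. The structure \(\cE\) has the common message and an exclusive message for each type other than \(\eta_0,\eta_1\). For each \(t\), it also has two messages with the set
\[
F_t=W_t\cup\{\gamma,\eta_0,\eta_1\}.
\]
A provable set that contains \(\eta_0\) or \(\eta_1\) contains some \(F_t\), so (H) holds. Lemma~\ref{lem:H} gives \(\cE\geG(p+1)\cE\). We have
\[
s(\cE)=2T(h+6)+2N-2,\qquad p=4T(h-1),
\]
and \(T\) is of exact order \(2^N/\sqrt N\). The asymptotic statements follow.

The prior is uniform. There are two \emph{default} actions \(d_+,d_-\), and further actions \(a^*\), \(a_1,\ldots,a_{p+1}\), and \(c_2,\ldots,c_p\). Each action other than the defaults has a \emph{partner} type. The partner of \(a^*\) is \(\beta\), the partner of \(a_1\) is \(\gamma\), and for \(j\ge2\) the partner of \(a_j\) and \(c_j\) is \(\eta_{j\bmod2}\). Thus consecutive actions \(a_{j-1},a_j\) have different partners.

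Set \(u(d_\pm,\theta)=\pm(2\cdot\one_{\{\theta=\alpha\}}-1)\). Every other action gives the receiver zero at \(\alpha\) and at its partner, and \(-1\) elsewhere. At a belief \(\pi\), the better default gives her \(|2\pi(\alpha)-1|\). So an action other than the defaults is optimal exactly at the belief that is uniform on \(\alpha\) and its partner. The action \(d_-\) is optimal whenever \(\pi(\alpha)\le\frac12\), and it is uniquely optimal at the prior.

Choose \(R\ge2\) at least as large as every coordinate of \(z_p\). The sender's payoff is zero except as follows:
\begin{gather*}
v(a^*,\alpha)=2,\qquad v(a^*,\beta)=-1,\qquad v(a^*,\gamma)=1,\\
v(a_j,\theta)=z_j(\theta),\qquad v(c_j,\theta)=f_j(\theta)\qquad(\theta\in W,\ j\le p),\\
v(a_p,\gamma)=-1,\qquad v(a_{p+1},\gamma)=1,\qquad v(a_{p+1},\theta)=-R\quad(\theta\ne\gamma).
\end{gather*}
Each \(v(\cdot,\theta)\) is nonconstant. Always recommending \(d_-\) is an equilibrium under any structure and gives the no-communication payoff of zero.

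In an obedient outcome, the types in \(W\) receive only defaults, and \(\gamma\) receives only defaults and \(a_1\). Types \(\alpha\) and \(\beta\) receive \(a^*\) with the same probability \(\rho\), and \(\beta\) otherwise receives defaults. No action except \(a^*\) gives a positive payoff to a type who can receive it. Therefore
\begin{equation}\label{eq:obedient}
w=0\text{ on }W\cup\{\gamma\},\qquad w(\beta)=-\rho,\qquad\sum_\theta\mu(\theta)w(\theta)\le\frac\rho N.
\end{equation}
In particular, \(\VBP\le1/N\). Two claims complete the proof.

\begin{claim}
Under \((p+1)\cE\), some mediation outcome gives the sender \(1/N\).
\end{claim}

\begin{proof}[Proof of the claim]
Let \(q\) give \(a^*\) to \(\alpha\) and \(\beta\), and \(d_-\) to all other types. Then \(w(\alpha)=2\), \(w(\beta)=-1\), and \(w=0\) elsewhere. We build a ladder whose levels \(0,\ldots,p\) use different copies of \(\cE\).

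At level zero, \(\eta_0\) and \(\eta_1\) submit a message with set \(F_1\), and the other types submit their exclusive messages. Each message leads to the action that \(q\) prescribes. Level one consists of exclusive messages of \(\alpha\) and \(\gamma\), each with unit weight and the lottery \(\delta_{a_1}\).

For \(2\le j\le p\), level \(j\) consists of an exclusive message of \(\alpha\), with unit weight, and a message with set \(F_{t(j)}\), with unit weight on the partner of \(a_j\) alone. Both carry the uniform lottery on \(\{a_{j-1},a_j,c_j\}\). By Lemma~\ref{lem:chain}(a), this lottery is worth zero on \(W_{t(j)}\). It is worth at most zero to \(\alpha,\gamma,\eta_0,\eta_1\). The new actions are \(a_j\) and \(c_j\), and they have the required belief.

Level \(p+1\) consists of one copy of the common message, with unit weights on \(\alpha\) and the partner of \(a_{p+1}\), and the lottery \(\frac12\delta_{a_p}+\frac12\delta_{a_{p+1}}\). This lottery is worth \(-R/2\le-1\) to \(\beta\) and at most zero to every other type. It deters \(\Theta\), so Lemma~\ref{lem:ladder} applies.
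\end{proof}

\begin{claim}
If a mediation outcome under \(k\cE\) gives the sender a positive payoff, then \(k\ge p-1\).
\end{claim}

\begin{proof}[Proof of the claim]
Take a ladder for this outcome. By \eqref{eq:obedient}, \(w(\beta)<0\) and \(w(\gamma)=0\). Deterring \(\gamma\) requires
\begin{equation}\label{eq:guard}
\ell_m(a^*)+\ell_m(a_{p+1})\le\ell_m(a_p)\qquad\text{whenever }\gamma\in E_m.
\end{equation}
Only \(a^*\) and \(a_{p+1}\) give \(\beta\) a negative payoff. The lottery of every copy of the common message thus contains one of them, and by \eqref{eq:guard} it contains \(a_p\). Hence \(\lambda(a_p)<\infty\), and every copy of the common message has level at least \(\lambda(a_p)\).

Suppose \(j\ge2\) and \(\lambda(a_j)<\infty\). By (L3), some message \(m\) of level \(\lambda(a_j)\) has \(\ell_m(a_j)>0\) and positive weight on the partner of \(a_j\). Call it a \emph{source} of \(a_j\). A source is available to \(\eta_0\) or \(\eta_1\), so its set contains some \(F_t\). Furthermore,
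\begin{equation}\label{eq:source}
\text{if }m\text{ is a source of }a_j\text{ and }\ell_m(a_{j-1})>0,\text{ then }\lambda(a_{j-1})<\lambda(a_j).
\end{equation}
Indeed, \(\lambda(a_{j-1})\le\lambda(m)=\lambda(a_j)\). With equality, the belief for \(a_{j-1}\) in (L3) would give positive probability to the partner of \(a_j\), and \(a_{j-1}\) would not be optimal.

We show by downward induction that \(\lambda(a_1)<\cdots<\lambda(a_{p+1})\). If \(\lambda(a_{p+1})=\infty\), the last inequality is immediate. Otherwise, it follows from \eqref{eq:guard} and \eqref{eq:source} applied to a source of \(a_{p+1}\).

Now let \(2\le j\le p\) and suppose \(\lambda(a_j)<\cdots<\lambda(a_{p+1})\). The lottery of a source \(m\) of \(a_j\) contains none of \(a_{j+1},\ldots,a_{p+1}\), since they have higher levels. The defaults and \(a^*\) are worth zero on \(W\). By (L2) and \eqref{eq:obedient},
\[
\sum_{i=1}^{j}\ell_m(a_i)z_i+\sum_{i=2}^p\ell_m(c_i)f_i\le0\qquad\text{on some }W_t.
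\]
Lemma~\ref{lem:chain}(b) gives \(\ell_m(a_{j-1})>0\), and \eqref{eq:source} completes the induction.

By (L3), each of the \(p-1\) distinct levels \(\lambda(a_1),\ldots,\lambda(a_{p-1})\) contains a message with positive weight on \(\alpha\). These levels are below \(\lambda(a_p)\), so none of those messages is a copy of the common message. They are therefore copies of \(\alpha\)'s exclusive message, and \(k\ge p-1\).
\end{proof}

The first claim gives \(\VMD((p+1)\cE)=\VBP=1/N\). The second gives \(\VMD(k\cE)=0\) for \(k\le p-2\).
\end{proof}

\subsection{Proof of Corollary \ref{cor:H}}

\begin{proof}
Copying messages does not change the provable sets, so Theorem~\ref{thm:copies}(ii) gives the lower bound.

For the upper bound, take \(\widehat\cE\) from Lemma~\ref{lem:H}. By Theorem~\ref{thm:copies}(i), every mediation outcome under \(\cE^2\) is one under \(k\widehat\cE\) when \(k\ge2s(\widehat\cE)+2\). It is then one under \(k\cE^1\), because the lottery of the common message extends the ladder to the additional messages. It remains to show that \(O(2^N/\sqrt N)\) sets are minimal for some type, since then \(s(\widehat\cE)=O(\sqrt N\,2^N)\).

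No such set is the union of two smaller ones, and we count them by the argument of \citet{kleitman1966}. Split \(\Theta\) into parts of sizes \(N_1=\lfloor N/2\rfloor\) and \(N_2=\lceil N/2\rceil\). By the theorems of Sperner and Dilworth, the subsets of part \(i\) can be partitioned into \(\binom{N_i}{\lfloor N_i/2\rfloor}\) chains. A pair of chains \(\mathcal C_1,\mathcal C_2\), one from each part, determines a grid of subsets of \(\Theta\). A member of our family in this grid must be the smallest member in its row or in its column; otherwise it is the union of two smaller members. The grid thus contains at most \(|\mathcal C_1|+|\mathcal C_2|\) members. Summing over pairs of chains gives
\[
2^{N_1}\binom{N_2}{\lfloor N_2/2\rfloor}+2^{N_2}\binom{N_1}{\lfloor N_1/2\rfloor}=O\bigl(2^N/\sqrt N\bigr).\qedhere
\]
\end{proof}

\end{document}
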